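# Approximating Server Cloud Scheduling on Arbitrary Task Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Server Cloud Scheduling, the $n$ jobs of a task graph are divided between one sequential server and a cloud of unlimited parallelism. Cloud time is paid from a budget, and an edge between the two sides incurs its communication delay. We minimize the makespan on arbitrary task graphs with unrelated processing times, never exceeding the budget. Let $\rho\ge1$ bound the ratio of the largest delay to the smallest cloud processing time. The main result is an $O(\sqrt\rho\log n)$-approximation, together with a proof that no $\rho^{1/2-\gamma}\operatorname{polylog}(n)$-approximation exists for any $\gamma>0$ unless P = NP. We also find three regimes for the delays. If all delays are equal, there is a constant factor approximation. If each delay is $0$ or $c$, there is an $O(\log^2n)$-approximation, and every constant factor is NP-hard. With three delay values, a factor of $n^{1/(\log\log n)^{O(1)}}$ is NP-hard, even for unit jobs and an unlimited budget. For unrestricted instances we give an $O(\sqrt n\log n)$-approximation.

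## 1 Introduction

Moving part of a computation to the cloud buys parallelism at the price of money and communication time. Maack, Meyer auf der Heide and Pukrop [1] formalized this trade-off as Server Cloud Scheduling ($SCS$). Their makespan approximations need either a special task graph (an extended chain, or a graph with a constant source and sink dividing cut) or identical machines without delays. They asked how well the makespan can be approximated in general, and whether resource augmentation permits approximating the cost in general.

This paper addresses both questions. We determine the best possible factor, up to polylogarithmic terms, as a function of two natural measures of the delays, for values of these measures up to $n^{1/(\log\log n)^{O(1)}}$.

### 1.1 Problem

An instance is a directed acyclic graph $G=(\mathcal J,E)$ on $n$ jobs with a unique source $\mathcal S$ and a unique sink $\mathcal T$. Job $j$ takes time $p_s(j)\in\mathbb N_0$ on the server and $p_c(j)\in\mathbb N_0$ in the cloud. Edge $(i,j)$ has a delay $c(i,j)\in\mathbb N_0$. The source and the sink take no time and must be on the server; in formulas we treat their cloud times as $0$. We write $p_s(Y)$ and $p_c(Y)$ for sums over a set $Y$.

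A schedule consists of a *server set* $X\supseteq\{\mathcal S,\mathcal T\}$ and completion times $C(j)\in\mathbb N_0$. An edge is *cut* if exactly one of its ends is in $X$. A schedule must satisfy two conditions:

a) The jobs of $X$ do not overlap in time.

b) For each edge $(i,j)$, job $j$ starts no earlier than $C(i)$, and no earlier than $C(i)+c(i,j)$ if the edge is cut.

The makespan is $C(\mathcal T)$ and the cost is $p_c(\mathcal J\setminus X)$. A deadline $d$ and a budget $b$ are *feasible* if some schedule meets both.

We use two parameters. Let $c_{\max}$ be the largest delay, and let $p_{\min}$ be the smallest cloud time of a job other than $\mathcal S,\mathcal T$.

- The *granularity* is $\rho=\max\{1,c_{\max}/p_{\min}\}$, with $\rho=\infty$ if $p_{\min}=0$.
- The *spread* $\Delta$ is $c_{\max}$ divided by the smallest positive delay, with $\Delta=1$ if all delays vanish.

**Definition 1.** An *$\alpha$-procedure* is a polynomial time algorithm that, for feasible $d$ and $b$, returns a schedule of cost at most $b$ and makespan at most $\alpha d$.

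**Remark 1.** An $\alpha$-procedure serves both objectives. Binary search finds a $d$ at which it succeeds such that $d=0$ or it fails at $d-1$. This $d$ is at most the optimal makespan, so we get an $\alpha$-approximation under a strict budget. Searching over $b$ instead gives a schedule of makespan at most $\alpha d$ whose cost is at most the optimal cost for deadline $d$.

### 1.2 Results

Section 2 reduces the problem to choosing the server set and gives a $(7+16\Delta)$-procedure for instances in which every delay is positive.

Section 3 contains the main algorithm. A schedule of makespan $d$ cuts at most $d/\lambda$ edges of delay at least $\lambda$ on any path. For any given $\lambda$, we match this bound on all paths simultaneously up to a factor $O(\log^2n)$, and we keep the budget. This yields the factors $O(\sqrt\rho\log n)$ and $O(\Delta\log^2n)$. The algorithm combines valid inequalities on the intervals of the precedence order with a decomposition of that order into convex pieces, each contained in a short interval.

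Section 4 gives an $O(\sqrt n\log n)$-procedure for all instances, and Section 5 proves the lower bounds. The dependence on $\rho$ changes with its size. For constant $\rho$ the optimal factor is $\Theta(\rho)$. For $\rho$ between $(\log n)^{\omega(1)}$ and $n^{1/(\log\log n)^{O(1)}}$ it is $\rho^{1/2+o(1)}$. Both statements assume P ≠ NP, and the instances proving them contain jobs of server time zero.

**Table 1.** Factors for the makespan on arbitrary task graphs. All algorithms keep the budget. Lower bounds assume P ≠ NP, except that (∗) assumes NP ⊄ DTIME$(N^{\operatorname{polylog}N})$ and holds for every $\gamma>0$.

| Instances | Algorithmic results | Hardness results |
|---|---|---|
| one positive delay value | $23$ | strongly NP-hard [1] |
| all delays positive | $7+16\Delta$ | $\Omega(\Delta)$ for constant $\Delta$ |
| delays in $\{0,c\}$ | $O(\log^2n)$ | every constant; $(\log n)^{1-\gamma}$ (∗) |
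| spread $\Delta$ | $O(\Delta\log^2n)$ | $\Omega(\Delta)$ for $\Delta\le n^{1/(\log\log n)^{O(1)}}$ |
| constant granularity $\rho$ | $O(\rho)$ | $\Omega(\rho)$ |
| granularity $\rho$ | $O(\sqrt\rho\log n)$ | $\Omega(\sqrt\rho)$ for $\rho\le n^{1/(\log\log n)^{O(1)}}$ |
| unrestricted | $O(\sqrt n\log n)$ | $n^{1/(\log\log n)^{O(1)}}$, even for unit jobs |

### 1.3 Related Work

The closest work is [1]. Besides the algorithms mentioned above, it proves strong NP-hardness for unit sizes and delays, approximates the cost in that case under a relaxed deadline, and shows that the cost is inapproximable in general under a strict deadline. We know of no earlier approximation guarantee or superconstant hardness factor for the makespan of general $SCS$.

Ait Aba, Munier Kordon and Pallez [2] consider two platforms that both have unlimited parallelism. They prove NP-hardness and solve trees and series-parallel graphs. In the offloading literature, Kao et al. [3] give an FPTAS for tree-like task graphs, and Sundar and Liang [4] give a heuristic for general ones.

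In the classical model, a delay is paid between any two different machines. There, polylogarithmic approximations are known for a uniform delay [5, 6], and for unit jobs with delays that are sums of job and machine terms [7], in the latter case asymptotically. Davies et al. [8] prove $(\log n)^{1-\gamma}$ hardness for edge-dependent delays. These results do not directly apply here, since communication inside the cloud is free and there is a budget.

Several ingredients of our proofs are known.

- Lemma 1 is a form of Graham's bound [9], and threshold rounding of an allocation LP is standard for hybrid platforms [10].
- The decomposition in Section 3 isolates elements by sampling at geometric rates, as in Valiant and Vazirani [11]. Sizes of ancestor sets serve as a progress measure in Lepère and Rapine [12], and Fineman [13] partitions digraphs by reachability from random pivots.
- Section 4 uses Räcke's trees [14] as they are used for minimum bisection.
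- Tying jobs together by large delays appears in [1, 8]. Our first reduction obtains large label sets from a low-error PCP, following Dinur and Safra [15]. The second uses a coverage gadget in the spirit of Feige [16], composed along a tree in the spirit of Halperin and Krauthgamer [17].

## 2 Preliminary Results – Server Sets and Positive Delays

A *path* is a directed path from $\mathcal S$ to $\mathcal T$ unless stated otherwise. We write $i\preceq j$ if $j$ is reachable from $i$, including $i=j$. A set $Q$ is *convex* if $u\preceq v\preceq w$ and $u,w\in Q$ imply $v\in Q$. A path enters a convex set at most once and leaves it at most once. Throughout, $h=\lfloor\log_2n\rfloor+1$.

### 2.1 Server Sets

For a server set $X$, define
$$\operatorname{len}(X)=\max_{\text{paths }P}\Big(p_c(P\setminus X)+\sum_{e\in P\text{ cut}}c(e)\Big).$$

**Lemma 1.** Every schedule with server set $X$ has makespan at least $\max\{p_s(X),\operatorname{len}(X)\}$. One of makespan at most $p_s(X)+\operatorname{len}(X)$ can be computed in polynomial time.

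*Proof.* The lower bound is immediate. Let $\ell_j$ be the largest sum of cloud times and cut delays on a directed path from $\mathcal S$ to $j$, including $j$. Sort the jobs by $\ell_j$, breaking ties topologically. The result is a topological order. Let $C(j)$ be $\ell_j$ plus the server time of all jobs of $X$ up to and including $j$ in this order.

If $i$ comes before $j\in X$, then $C(j)-C(i)\ge p_s(j)$, which gives a). Along an edge $(i,j)$, the first summand grows by at least the delay incurred, plus $p_c(j)$ if $j\notin X$. The second does not decrease, and grows by at least $p_s(j)$ if $j\in X$. This gives b). ∎

The *basic relaxation* has variables $y_j\in[0,1]$ and $t_j\in[0,d]$, which stand for membership in $X$ and for the completion time:
$$y_{\mathcal S}=y_{\mathcal T}=1,\qquad y_j=0\ \text{ if }p_s(j)>d,\tag{1}$$
$$\sum_jp_s(j)y_j\le d,\qquad\sum_jp_c(j)(1-y_j)\le b,\tag{2}$$
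$$t_j\ge t_i+p_c(j)(1-y_j)\qquad\text{for }(i,j)\in E.\tag{3}$$
Every schedule meeting $d$ and $b$ gives a solution. For a solution $(y,t)$ and a set $F$ of jobs, put
$$\operatorname{req}(F)=\sum_{j\notin F}p_c(j)y_j .$$
This is the cost that the fractional solution saves outside $F$.

**Lemma 2.** Suppose $\{j:y_j\ge\frac12\}\subseteq F\subseteq X$ and $p_c(X\setminus F)\ge\operatorname{req}(F)$. Then $X$ has cost at most $b$, and $p_c(P\setminus X)\le2d$ for every path $P$.

*Proof.* The cost is $p_c(\mathcal J\setminus F)-p_c(X\setminus F)\le\sum_{j\notin F}p_c(j)(1-y_j)\le b$. For the second claim, sum (3) along $P$ and use $1-y_j>\frac12$ outside $X$. ∎

### 2.2 Positive Delays

**Theorem 1.** If all delays are positive, $SCS$ has a $(7+16\Delta)$-procedure.

*Proof.* Let $\lambda$ be the smallest delay. If $d<\lambda$, no edge can be cut, and $X=\mathcal J$ is the only candidate. So let $d\ge\lambda$. Solve the basic relaxation with the additional valid constraints $t_j-t_i\ge\lambda|y_i-y_j|$ for $(i,j)\in E$.

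Give job $j$ the real interval $I_j=(t_j-\lambda y_j,\ t_j+\lambda y_j]$. By the new constraints, both endpoints are nondecreasing along edges. Hence $A_\tau=\{j:\tau\in I_j\}$ is convex for every $\tau$. For $\theta\in[0,\lambda)$, let
$$X_\theta=\bigcup_{k\in\mathbb Z}A_{\theta+k\lambda}.$$
At most $d/\lambda+3\le4d/\lambda$ terms are nonempty. There are $O(n)$ different sets $X_\theta$, so we can enumerate them. Each contains $F=\{j:y_j\ge\frac12\}$.

For uniformly random $\theta$, job $j$ lies in $X_\theta$ with probability $\min\{1,2y_j\}$. Thus $\mathbb E\,p_s(X_\theta)\le2d$ and $\mathbb E\,p_c(X_\theta\setminus F)=2\operatorname{req}(F)$. We can therefore find $\theta_1$ and $\theta_2$ with
$$p_s(X_{\theta_1})\le2d,\qquad p_c(X_{\theta_2}\setminus F)\ge\Big(1+\frac{p_s(X_{\theta_2})}{2d}\Big)\operatorname{req}(F).$$

Split a topological order into consecutive blocks, closing a block as soon as its jobs in $X_{\theta_2}$ have server time at least $2d$. By (1), this server time is at most $3d$ in each block. There are at most $1+p_s(X_{\theta_2})/(2d)$ blocks, so some block $B$ has $p_c((X_{\theta_2}\cap B)\setminus F)\ge\operatorname{req}(F)$.

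Take $X=X_{\theta_1}\cup(X_{\theta_2}\cap B)$. Lemma 2 applies, and $p_s(X)\le5d$. As $B$ is convex, $X$ is a union of at most $8d/\lambda$ convex sets. So a path has at most $16d/\lambda$ cut edges, each of delay at most $\Delta\lambda$. Lemma 1 gives makespan at most $5d+2d+16\Delta d$. ∎

## 3 The Interval Relaxation

We now allow arbitrary delays, including zero.

**Theorem 2.** $SCS$ has an $\alpha$-procedure with
$$\alpha=O\big(\min\{\rho,\ \sqrt\rho\,\log n,\ \Delta\log^2n\}\big).$$

Fix an integer $\lambda\ge1$. Call an edge *heavy* if its delay is at least $\lambda$, and *light* otherwise. We derive Theorem 2 from the following statement.

**Theorem 3.** Given $\lambda$ and feasible $d$ and $b$, one can compute in polynomial time a server set $X$ of cost at most $b$ with $p_s(X)=O(d)$, such that every path $P$ has $p_c(P\setminus X)\le2d$ and contains $O\big(\frac d\lambda\log^2n\big)$ cut heavy edges.

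### 3.1 The Linear Program

Constraints on single edges let $y$ drift from $1$ to $0$ along a long undirected zigzag of heavy edges while almost no time passes. We exclude this whenever the zigzag has a common predecessor and a common successor that are close in time.

The *heavy components* of a set $Q$ are the connected components of the undirected graph on $Q$ formed by the heavy edges with both ends in $Q$. For $a\preceq z$, let $[a,z]=\{j:a\preceq j\preceq z\}$. For every such interval, every heavy component $K$ of it, and all $u,v\in K$, add the following to (1)–(3):
$$t_z-t_a\ge\lambda(y_u-y_v),\tag{4}$$
$$t_z-t_a\ge\lambda y_u\qquad\text{if }p_s(K)>d.\tag{5}$$
This *interval relaxation* has $O(n^4)$ constraints.

**Lemma 3.** Every schedule meeting $d$ and $b$ satisfies (4) and (5).

*Proof.* Both left sides are nonnegative. If a right side is positive, then it equals $\lambda$, job $u$ is on the server, and some job of $K$ is in the cloud. So $K$ contains a cut heavy edge $(i,j)$. Since $a\preceq i$ and $j\preceq z$, we get $C(z)-C(a)\ge C(j)-C(i)\ge\lambda$. ∎

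### 3.2 Decomposing the Precedence Order

Let $B$ be convex. A *cell in $B$* is a convex set contained in $[a,z]$ for some $a,z\in B$. In particular, it is a subset of $B$.

**Lemma 4.** Given a convex set $B$ with nonnegative job weights, one can compute in polynomial time disjoint cells in $B$ that contain at least $1/32$ of its weight, such that every path meets at most $2h$ of them.

*Proof.* For $v\in B$, let $D(v)=\{u\in B:u\preceq v\}$ and $U(v)=\{u\in B:v\preceq u\}$. The *type* of $v$ is
$$\big(\lfloor\log_2|D(v)|\rfloor,\ \lfloor\log_2|U(v)|\rfloor\big)\in\{0,\dots,h-1\}^2 .$$
For each $i<h$, draw sets $A_i,Z_i\subseteq B$ that contain each job with probability $2^{-i-2}$, making all choices independently. A job $v$ of type $(i,k)$ is *isolated by $(a,z)$* if
$$D(v)\cap A_i=\{a\}\quad\text{and}\quad U(v)\cap Z_k=\{z\}.$$

Put $\mu=2^{-i-2}|D(v)|\in[\frac14,\frac12)$. The first intersection is a singleton with probability at least $\mu(1-\mu)\ge3/16$, and the same holds independently for the second. So $v$ is isolated with probability at least $9/256>1/32$. This probability is easy to compute after fixing any subset of the choices. The method of conditional expectations therefore finds sets for which the isolated jobs carry at least $1/32$ of the weight.

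Group the isolated jobs by their type and their isolating pair. A group with pair $(a,z)$ lies in $[a,z]$. To see that it is convex, let $u\preceq v\preceq w$ with $u,w$ in the group. Then $v\in B$, and
$$D(u)\subseteq D(v)\subseteq D(w),\qquad U(w)\subseteq U(v)\subseteq U(u).$$
Hence $v$ has the same type and is isolated by the same pair. So the groups are cells.

If $u\preceq v$ are isolated jobs of the same type, then $D(u)\subseteq D(v)$ and $U(v)\subseteq U(u)$ force their pairs to agree. A path thus meets at most one cell of each type. Along a path, the first coordinate of the type never decreases and the second never increases, so at most $2h-1$ types occur. ∎

### 3.3 Rounding the Linear Program

We prove Theorem 3. We use the following standard fact about fractional knapsack solutions.

> (K) Given items with values $v_i\ge0$, sizes $s_i\in[0,d]$ and numbers $\xi_i\in[0,1]$, one can find a subset of value at least $\sum\xi_iv_i$ and size at most $\sum\xi_is_i+d$.

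To obtain the subset, take an optimal fractional solution for capacity $\sum\xi_is_i$ with at most one fractional item, and round that item up.

**Short deadlines.** If $d<\lambda$, a feasible schedule cuts no heavy edge. We solve (1)–(3), requiring in addition that $y$ is constant on each heavy component $K$ of $\mathcal J$, and zero on it if $p_s(K)>d$. Then $F=\{j:y_j\ge\frac12\}$ is a union of components, and $p_s(F)\le2d$.

Apply (K) to the other components with positive $y$, using values $p_c(K)$ and sizes $p_s(K)$. This selects components of cloud time at least $\operatorname{req}(F)$ and server time at most $2d$. Adding them to $F$ gives a set $X$ that cuts no heavy edge and satisfies Lemma 2.

**Bands and atoms.** From now on $d\ge\lambda$, and $(y,t)$ solves the interval relaxation. For $\eta\in(0,1]$, an *$\eta$-band* is a nonempty set of the form
$$\{j:\ k\eta\lambda/2\le t_j<(k+1)\eta\lambda/2\},\qquad k\in\mathbb N_0 .$$
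The $\eta$-bands partition $\mathcal J$ and are convex by (3). Their number is at most $\min\{n,\,3d/(\eta\lambda)\}$. An *$\eta$-atom* is a heavy component of a cell in an $\eta$-band.

**Lemma 5.** If an $\eta$-atom $K$ contains a job $u$ with $y_u\ge\eta$, then $p_s(K)\le d$, and $y_v\ge\eta/2$ for all $v\in K$.

*Proof.* The cell lies in an interval $[a,z]$ with both ends in the band, so $t_z-t_a<\eta\lambda/2$. The atom lies in one heavy component of $[a,z]$. Constraint (4) gives $y_v>y_u-\eta/2$. If $p_s(K)>d$, constraint (5) would give $y_u<\eta/2$. ∎

The server set will be a union of atoms, chosen in two steps.

**Step 1: jobs with large $y_j$.** Let $F=\{j:y_j\ge1/32\}$. In each $\frac1{32}$-band, call Lemma 4 repeatedly. Give weight $1$ to the jobs of $F$ not yet covered by a cell, and weight $0$ to all others. After $O(\log n)$ calls per band, all of $F$ is covered.

Let $X_1$ be the union of those atoms of these cells that meet $F$. By Lemma 5,
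$$F\subseteq X_1\subseteq\{j:y_j\ge1/64\}.$$
Hence $p_s(X_1)\le64d$. This step uses $O(\frac d\lambda\log n)$ calls.

**Step 2: restoring the budget.** Jobs with very small $y_j$ may account for most of the saved cost. We treat each order of magnitude with bands of matching width and use only a few of these bands.

For $\eta\in\{2^{-6},2^{-7},\dots\}$, let $\mathcal J_\eta=\{j:\eta\le y_j<2\eta\}$. These sets partition the jobs outside $F$ with positive $y_j$. A *bundle* is a pair $g=(\eta,B)$, where $B$ is an $\eta$-band meeting $\mathcal J_\eta$. The sets $\mathcal J_\eta\cap B$ of different bundles are disjoint, so there are at most $n$ bundles.

For each bundle, call Lemma 4 once on $B$, with weight $p_c$ on $\mathcal J_\eta\cap B$ and weight $0$ elsewhere. Let $Y_g$ be the union of the resulting atoms that meet $\mathcal J_\eta$. The *value* of the bundle is
$$v_g=p_c(Y_g\cap\mathcal J_\eta)\ \ge\ p_c(\mathcal J_\eta\cap B)/32 .$$
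Set $\xi_g=64\eta\le1$. Then
$$\sum_g\xi_gv_g\ \ge\ \sum_\eta2\eta\,p_c(\mathcal J_\eta)\ \ge\ \operatorname{req}(F).\tag{6}$$
For each $\eta$, a job $j$ lies in at most one set $Y_g$, and by Lemma 5 only if $\eta\le2y_j$. Summing the geometric series gives
$$\sum_g\xi_g\,p_s(Y_g)\ \le\ \sum_jp_s(j)\cdot256\,y_j\ \le\ 256d.\tag{7}$$
Treating $\eta>1/n$ and $\eta\le1/n$ separately gives
$$\sum_g\xi_g\ \le\ \sum_\eta64\eta\min\Big\{n,\frac{3d}{\eta\lambda}\Big\}\ \le\ 192\,h\,\frac d\lambda+128=:M.\tag{8}$$

Now maximize $\sum_g\xi'_gv_g$ over $\xi'_g\in[0,1]$, subject to $\sum_g\xi'_gp_s(Y_g)\le256d$ and $\sum_g\xi'_g\le M$. By (6)–(8), the optimum is at least $\operatorname{req}(F)$. An optimal vertex has at most two fractional coordinates.

If $\xi'_g=1$, select all of $Y_g$. If $\xi'_g$ is fractional, apply (K) to the atoms $K$ of $Y_g$, with values $p_c(K\cap\mathcal J_\eta)$, sizes $p_s(K)$ and the common fraction $\xi'_g$. The sizes are at most $d$ by Lemma 5. Let $X_2$ be the union of everything selected. Values of different bundles count different jobs, all outside $F$. Therefore
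$$p_c(X_2\setminus F)\ge\operatorname{req}(F),\qquad p_s(X_2)\le258d .$$
The selected atoms come from at most $M+2$ calls of Lemma 4.

**Counting cut edges.** Let $X=X_1\cup X_2$. Then $p_s(X)\le322d$, and Lemma 2 bounds the cost and the cloud time on each path.

Consider a cut heavy edge. Its server end lies in a chosen atom $K$ of some cell $Q$. Its other end is outside $Q$, since otherwise it would belong to $K$. So the edge enters or leaves $Q$. A path meets at most $2h$ cells of one call, and it enters and leaves each at most once. All chosen atoms come from $O(\frac d\lambda\log n)$ calls. Hence a path has $O(\frac d\lambda\log^2n)$ cut heavy edges, and Theorem 3 is proved. ∎

### 3.4 Choosing the Threshold

*Proof of Theorem 2.* By Theorem 3 and Lemma 1, the makespan is $O(d)$ plus the largest total cut delay on a path. If $c_{\max}=0$, we are done.

If $\lambda$ is the smallest positive delay, light edges contribute nothing. Heavy edges contribute $O(c_{\max}\frac d\lambda\log^2n)=O(\Delta\log^2n)\,d$.

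For the other two bounds, let $p_{\min}>0$. A path has at most $2d/p_{\min}$ cloud jobs. Every cut edge has an end in the cloud, so the path has at most $4d/p_{\min}$ cut edges. For any $\lambda$, their total delay is at most $4\rho d$. Counting light and heavy edges separately, it is also at most
$$\frac{4d\lambda}{p_{\min}}+O\Big(\frac{c_{\max}\,d\,h^2}{\lambda}\Big).$$
For $\lambda=\lceil h\sqrt{c_{\max}p_{\min}}\rceil$, this is $O(\sqrt\rho\log n)\,d$. We run both choices of $\lambda$ and keep the better schedule. ∎

## 4 Unrestricted Instances

Both $\rho$ and $\Delta$ can be exponential in the input size. The next bound depends on neither.

**Theorem 4.** $SCS$ has an $O(\sqrt n\log n)$-procedure.

Theorem 2 handles $d=0$, so assume $d\ge1$. We first replace the maximum over all paths by a single cut function, and then minimize that function within the budget.

### 4.1 Marking Few Paths

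Number the jobs $0,\dots,n-1$ topologically. The *group* of an edge is the smallest dyadic interval containing both its ends. The edge leads from the left half of this interval to the right half, so a path uses at most one edge of each group.

We maintain a set of marked jobs and edges. Initially we mark the edges with $c(e)>d$ and the jobs with $p_c(j)>d$. For an edge $e$, let $\beta(e)$ be the largest $\beta$ such that the ends of $e$ are connected, ignoring directions, by marked edges of its group with delay at least $\beta$. Put $\beta(e)=0$ if there is no such connection.

The *gain* of an edge $e$ is $\max\{0,c(e)-\beta(e)\}$. The gain of a job is $p_c(j)$ if it is unmarked, and $0$ otherwise. Let $k=h\lceil\sqrt n\rceil$. While some path has total gain above $kd$, mark all its jobs and edges. Such a path is found by a longest path computation.

Afterwards, build an undirected graph $H$ on $\mathcal J$ and a new vertex $o$. It contains:

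- every marked edge $e$, with capacity $c(e)$;
- an edge $\{\mathcal S,j\}$ of capacity $p_c(j)$ for every marked job $j\ne\mathcal S$;
- an edge $\{j,o\}$ of capacity $p_s(j)$ for every job $j$.

For a server set $X$, let $\operatorname{cap}(X)$ be the capacity of the edges of $H$ leaving $X$.

**Lemma 6.** Every server set satisfies $p_s(X)+\operatorname{len}(X)\le\operatorname{cap}(X)+kd$. The server set $X^*$ of a schedule with makespan at most $d$ satisfies $\operatorname{cap}(X^*)\le(1+2\sqrt n)d$.

*Proof.* Fix a path. The delay of a cut edge $e$ on it is at most its gain plus $\beta(e)$. If $\beta(e)>0$, then $X$ also cuts a marked edge of the same group with delay at least $\beta(e)$. These marked edges are distinct for different edges of the path. A cloud job of the path is counted either in the gain or in $\operatorname{cap}(X)$. Finally, the edges at $o$ contribute $p_s(X)$. This proves the first claim.

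For the second, give each marked edge the weight $\min\{c(e),d\}$ and each marked job the weight $\min\{p_c(j),d\}$. Let $\Phi$ be the weight of the marked jobs plus, for each group, the weight of a maximum spanning forest of its marked edges. Each job lies in at most $h$ of the dyadic intervals that occur as groups, so $\Phi\le n(h+1)d$.

Marking a job raises $\Phi$ by its gain. An edge $e$ of positive gain is unmarked, so $c(e)\le d$. Marking it either joins two trees of its forest, or lets it replace a forest edge of delay at most $\beta(e)$. So $\Phi$ rises by at least the gain of $e$. The edges of a path lie in distinct groups, and therefore each round raises $\Phi$ by more than $kd$. There are at most $n(h+1)/k\le2\sqrt n$ rounds.

The initial marks contribute nothing to $\operatorname{cap}(X^*)$. Each marked path contributes at most $d$, and the edges at $o$ contribute at most $d$ in total. ∎

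### 4.2 Finding the Cut

We use Räcke's theorem [14] in the following form.

> For a capacitated undirected graph on $N$ vertices, one can compute in polynomial time a distribution over polynomially many capacitated trees whose leaves are the vertices, with the following property. Let $\operatorname{cap}_\Theta(X)$ be the least capacity of a cut in the tree $\Theta$ that separates $X$ from the other leaves. Then, for every vertex set $X$, we have $\operatorname{cap}(X)\le\operatorname{cap}_\Theta(X)$ for all $\Theta$, and $\mathbb E\operatorname{cap}_\Theta(X)\le O(\log N)\operatorname{cap}(X)$.

Apply this to $H$. By Lemma 6, some tree has $\operatorname{cap}_\Theta(X^*)\le R$ for a known bound $R=O(\sqrt n\log n)\,d$.

For each tree, with $m$ edges say, round the capacities down to multiples of $R/m$. Consider the assignments of tree nodes to the two sides that put $\mathcal S,\mathcal T$ on the server and $o$ in the cloud, and whose rounded cut capacity is at most $R$. A dynamic program over the tree finds one of least cost, where only job leaves incur cost. Its state is the side of the current node and one of the $m+1$ possible rounded capacities used so far. Its value is the exact cost.

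Let $X$ be the cheapest server set found over all trees. Since $X^*$ is a candidate in one tree, $X$ costs at most $b$. Undoing the rounding gives $\operatorname{cap}(X)\le2R$. By Lemmas 6 and 1, the makespan is at most $2R+kd=O(\sqrt n\log n)\,d$. This proves Theorem 4. ∎

## 5 Hardness of Approximation

In both reductions, the source has an edge to every other job, and every other job has an edge to the sink. These edges have delay $0$ unless stated otherwise.

### 5.1 Three Delay Values

**Theorem 5.** There is a constant $\kappa$ with the following property. Let $L=L(n)$ be a polynomial time computable integer with $2\le L\le n^{1/(\log\log n)^\kappa}$ for all large $n$. For instances with $p_{\min}=1$, delays in $\{0,L,L^2\}$ and an unlimited budget, it is NP-hard to distinguish optimal makespan at most $4L$ from optimal makespan at least $L^2/2$.

These instances have $\rho=L^2$ and $\Delta=L$, so the gap is $\sqrt\rho/8=\Delta/8$. As $L$ may exceed every power of $\log n$, no factor $\rho^{1/2-\gamma}\operatorname{polylog}n$ or $\Delta^{1-\gamma}\operatorname{polylog}n$ with $\gamma>0$ is achievable unless P = NP.

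We start from the PCP of Dinur, Harsha and Kindler [18, Theorem 5.1], written as a constraint system.

> There are a constant $\kappa_0$ and a polynomial time reduction from SAT instances of size $N$ to constraint systems of arity $q=O(\log\log N)$, in which each constraint is given by the list of its satisfying assignments. A satisfiable instance yields a satisfiable system. For an unsatisfiable instance, every assignment satisfies at most a fraction $\delta=N^{-1/(\log\log N)^{\kappa_0}}$ of the constraints.

The lists have polynomial size because their verifier is a projection verifier: an accepting view is determined by one answer of $O(\log N)$ bits. We may assume that no list is empty.

Let $\Sigma$ be the set of values occurring in the lists. Let $\mathcal F$ be a universal family of maps $\Sigma\to\{1,\dots,L\}$, so that two distinct values collide with probability at most $1/L$. Such a family of size polynomial in $|\Sigma|$ and $L$ can be constructed [19].

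We create three kinds of jobs. They have $p_s=0$ and $p_c=1$ unless stated otherwise.

- **Selectors.** For a constraint $\Gamma$ with satisfying assignments $a_1,\dots,a_r$, create jobs $w_{\Gamma,0},\dots,w_{\Gamma,r}$. Set $p_c(w_{\Gamma,0})=L^2$ and $p_s(w_{\Gamma,r})=L^2$.
- **Clocks.** For a variable $x$ and a map $f\in\mathcal F$, create a chain $z_{x,f,0}\to\dots\to z_{x,f,L}$ with zero delays. Its $k$-th edge is called *slot $k$*.
- **Probes.** For each $\Gamma$, each $i\in\{1,\dots,r\}$, each variable $x$ of $\Gamma$ and each $f\in\mathcal F$, create two jobs $u,v$ and an edge $(u,v)$ of delay $L$. Add edges $(w_{\Gamma,i-1},u)$ and $(w_{\Gamma,i},v)$ of delay $L^2$. Attach the probe to slot $k=f(a_i(x))$ by edges $(z_{x,f,k-1},u)$ and $(v,z_{x,f,k})$ of delay $0$.

The graph is acyclic. There is a constant $e$ such that it has at most $N^e$ jobs whenever $L\le N$. We set $n=N^e$, use $L=L(n)$, and pad to exactly $n$ jobs with jobs adjacent only to the source and the sink. With $\kappa=\kappa_0+2$ and $N$ large, we have $L\le N$ and $L^{-q}>\delta$.

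**Lemma 7.** If the system is satisfiable, there is a schedule of makespan at most $4L$. If no assignment satisfies more than a $\delta$ fraction of it, every schedule has makespan at least $L^2/2$.

*Proof.* Let $\sigma$ be a satisfying assignment. If $\sigma$ restricts to $a_i$ on $\Gamma$, put $w_{\Gamma,0},\dots,w_{\Gamma,i-1}$ on the server and the other selectors of $\Gamma$ in the cloud. Put each probe job on the side of its selector, and all remaining jobs on the server. The server load is $0$.

No edge of delay $L^2$ is cut, and all cut probes of the clock $(x,f)$ are attached to slot $f(\sigma(x))$. A path contains at most one selector. It otherwise stays with one clock and uses at most one probe per slot. So it has cloud time at most $2L+1$ and cut delay at most $L$. Lemma 1 gives makespan at most $3L+1\le4L$.

For the second claim, consider a schedule of makespan below $L^2$. It cuts no edge of delay $L^2$, has every $w_{\Gamma,0}$ on the server, and has every $w_{\Gamma,r}$ in the cloud. For each $\Gamma$, choose an $i$ such that $w_{\Gamma,i-1}$ and $w_{\Gamma,i}$ are on different sides. All probes of $(\Gamma,i)$ are cut.

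Let $\Lambda_x$ be the set of values that the chosen assignments $a_i$ give to $x$. Suppose that all these sets have size at most $L$. Then independent uniform choices from them satisfy each constraint with probability at least $L^{-q}>\delta$, which is impossible.

So some $\Lambda_x$ contains $L$ distinct values. Some $f\in\mathcal F$ has at most $\binom L2/L<L/2$ colliding pairs among them, and hence maps them to more than $L/2$ slots. Each of these slots of the clock $(x,f)$ carries a cut probe. A path through one such probe per slot has cut delay above $L^2/2$. ∎

This proves Theorem 5. The proof never uses that the server is sequential, so the theorem also holds for the two unbounded platforms of [2]. Hardness in terms of $n$ does not need unrelated or zero processing times.

**Corollary 1.** For some constant $\kappa'$, it is NP-hard to approximate the makespan within $n^{1/(\log\log n)^{\kappa'}}$, even with $p_s=p_c=1$ for all jobs other than $\mathcal S,\mathcal T$, three delay values and an unlimited budget.

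*Proof.* Take the instance above with the largest permitted $L$, and let $m$ be its number of jobs. Make all jobs unit jobs, and replace the delays $L$ and $L^2$ by $m$ and $mL$. Give the edges $(\mathcal S,w_{\Gamma,0})$ delay $mL$. Add a hub job with edges of delay $mL$ to every $w_{\Gamma,r}$ and to $mL$ new jobs.

In the satisfiable case, keep the placement from Lemma 7 and put the hub and the new jobs in the cloud. The server load is at most $m$, and so are the cloud time and the cut delay of each path. The makespan is at most $3m$.

Conversely, a schedule of makespan below $mL$ cuts no edge of delay $mL$. The hub is in the cloud, because otherwise the server load exceeds $mL$. So the first and last selectors are placed as before, and in the unsatisfiable case the same argument gives makespan at least $mL/2$. The gap is $L/6$, and there are at most $m^2$ jobs. ∎

### 5.2 Two Delay Values

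Next we show that zero delays rule out a constant factor even when $\Delta=1$. The same reduction shows that the factor $O(\rho)$ is optimal for constant $\rho$.

**Theorem 6.** Let $K\ge8$ be a power of two. A SAT instance of size $N$ can be transformed in time $N^{O(K\log K)}$ into an $SCS$ instance with unit cloud times, delays in $\{0,K\}$ and a budget $b$, such that:

1. If the formula is satisfiable, some schedule has makespan at most $3K$ and cost at most $b$.
2. Otherwise, every schedule has makespan at least $K^2/8$ or cost at least $Kb/4$.

A Label Cover instance consists of a biregular bipartite graph with sides $A$ and $B$, label sets $\Sigma_A=\{1,\dots,r\}$ and $\Sigma_B$, and a map $\pi_{xy}:\Sigma_A\to\Sigma_B$ for each edge. A labeling $\sigma$ satisfies $xy$ if $\pi_{xy}(\sigma(x))=\sigma(y)$. The PCP theorem and parallel repetition [20, 21] give the following; see [16] for regularity.

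> For $\delta\in(0,\frac12]$, SAT reduces in time $N^{O(\log(1/\delta))}$ to Label Cover with label sets of size $(1/\delta)^{O(1)}$. In the satisfiable case some labeling satisfies all edges. Otherwise no labeling satisfies more than a $\delta$ fraction.

Put $\varepsilon=1/K^2$ and $\delta=\varepsilon^2$. Let $\mathcal F$ be a pairwise independent family of maps $\Sigma_B\to\{1,\dots,K^2\}$ of size $K^{O(1)}$. An *event* is a pair $(y,f)\in B\times\mathcal F$, and $m$ is the number of events. A pair $(x,a)\in A\times\Sigma_A$ *hits* $(y,f)$ if $xy$ is an edge and $f(\pi_{xy}(a))=1$. A partial labeling of $A$ hits the events hit by its pairs.

**Lemma 8.** A labeling satisfying all edges hits an $\varepsilon$ fraction of the events. In the unsatisfiable case, every labeling of a $\varphi$ fraction of $A$ hits at least a $(\varphi-\varepsilon)/2$ fraction of the events.

*Proof.* A satisfying $\sigma$ hits $(y,f)$ exactly when $f(\sigma(y))=1$. This gives the first claim.

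For the second, let $\Lambda_y$ be the set of labels projected to $y$ by its labeled neighbors. Call $y$ *rich* if $|\Lambda_y|\ge K^2$, and let $\psi$ be the fraction of rich vertices. By biregularity, at least a $\varphi-\psi$ fraction of the edges join a labeled vertex to a vertex that is not rich. Random labels from the sets $\Lambda_y$ satisfy each such edge with probability at least $\varepsilon$. Hence $(\varphi-\psi)\varepsilon\le\varepsilon^2$, that is, $\psi\ge\varphi-\varepsilon$.

For rich $y$, inclusion–exclusion on $K^2$ labels of $\Lambda_y$ shows that the fraction of events $(y,f)$ hit is at least $K^2\varepsilon-\binom{K^2}{2}\varepsilon^2\ge\frac12$. ∎

**Construction.** Consider the tree whose nodes of depth $k\in\{0,\dots,K-1\}$ are the sequences of $k$ events. The children of a node $s$ are the sequences $se$, one for each event $e$. Create a job $g_s$ for each node, and edges $(g_s,g_{se})$ of delay $0$.

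For each node $s$ of depth $k$ and each $x\in A$, create a *zigzag* with jobs $w_0,\dots,w_\ell$ and $v_1,\dots,v_\ell$, where $\ell=Krm^{K-1-k}$. The *label* of $v_i$ is the element of $\{1,\dots,r\}$ congruent to $i$ modulo $r$. Add the following edges:

- $(g_s,w_i)$ of delay $0$, for $0\le i\le\ell$;
- $(w_{i-1},v_i)$ and $(w_i,v_i)$ of delay $K$, for $1\le i\le\ell$;
- $(v_i,g_{se})$ of delay $0$, if $k<K-1$ and $x$ with the label of $v_i$ hits $e$.

All these jobs have $p_c=1$ and $p_s=0$, except that $p_s(w_0)=K^2$ in each zigzag. Not counting the jobs $w_0$, the zigzags of any one depth contain exactly
$$W=2|A|Krm^{K-1}$$
jobs. The total number of zigzags is at most $W/(2r)$. Set $b=2W$. The size of the instance is $N^{O(K\log K)}$.

**Lemma 9.** In the satisfiable case, some schedule has makespan at most $3K$ and cost at most $2W$.

*Proof.* Let $\sigma$ satisfy all edges. Call a node *dead* if $\sigma$ hits one of its events, and *live* otherwise. Descendants of dead nodes are dead. At depth $k$, at most a $k\varepsilon$ fraction of the nodes is dead.

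Put all jobs $g_s$ on the server, and all zigzags of dead nodes in the cloud. In the zigzag of a live node and a vertex $x$, let $a=\sigma(x)$. Put $w_0,\dots,w_{a-1}$ and $v_1,\dots,v_a$ in the cloud and the rest on the server.

The only cut edge of delay $K$ in this zigzag is $(w_a,v_a)$. From $v_a$, a path continues to the sink or to a dead node. So every path has at most one cut edge of delay $K$. It also has at most two cloud jobs per depth. The server load is $0$, and Lemma 1 gives makespan at most $3K$.

The cloud jobs in zigzags of live nodes and the jobs $w_0$ of dead nodes cost at most $2r$ per zigzag, hence at most $W$ in total. The other jobs of dead nodes cost at most $\sum_{k<K}k\varepsilon W\le W/2$. ∎

**Lemma 10.** In the unsatisfiable case, every schedule of makespan below $K^2/8$ costs at least $KW/2$.

*Proof.* All jobs $w_0$ are in the cloud. Say that a zigzag of node $s$ *straddles* time $\tau$ if $C(g_s)<\tau\le C(v_i)$ for some $i$. A zigzag with a job on the server has a cut edge of delay $K$, so $C(v_i)\ge C(g_s)+K$ for some $i$. It therefore straddles one of the $K/8$ times $K,2K,\dots,K^2/8$.

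Fix such a time $\tau$. Call a node $s$ *early* if $C(g_s)<\tau$, and let $\alpha_k$ be the fraction of early nodes at depth $k$. Let $\varphi_s$ be the fraction of the zigzags of $s$ that straddle $\tau$; it is zero unless $s$ is early. Let $\bar\varphi_k$ be the average of $\varphi_s$ at depth $k$.

Only early nodes have early children. For an early node $s$, pick in each straddling zigzag a job $v_i$ with $C(v_i)\ge\tau$. Their labels form a labeling of a $\varphi_s$ fraction of $A$. If this labeling hits $e$, then the child $se$ is not early. By Lemma 8,
$$\alpha_{k+1}\le\alpha_k-(\bar\varphi_k-\varepsilon)/2\qquad\text{for }k\le K-2 .$$
Summing, and using $\bar\varphi_{K-1}\le1$, gives $\sum_{k<K}\bar\varphi_k\le2+K\varepsilon+1\le4$.

So the zigzags straddling $\tau$ contain at most $4W$ jobs other than their $w_0$. Summing over the $K/8$ times, at most $KW/2$ of the $KW$ such jobs are on the server. The others cost at least $KW/2$. ∎

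Lemmas 9 and 10 prove Theorem 6.

**Corollary 2.**

1. For every constant power of two $\rho\ge8$, it is NP-hard to approximate the makespan within a factor below $\rho/24$, even with unit cloud times and delays in $\{0,\rho\}$. This remains true if the budget may be exceeded by a factor below $\rho/4$.
2. For every $\gamma>0$, instances with delays in $\{0,c\}$ have no polynomial time $(\log n)^{1-\gamma}$-approximation, unless NP ⊆ DTIME$(N^{\operatorname{polylog}N})$.
3. For every constant power of two $\Delta\ge8$, a factor below $\Delta/56$ is NP-hard for delays in $\{1,\Delta\}$.

*Proof.* For the first claim, take $K=\rho$.

For the second, assume $\gamma<1$, fix $t>2/\gamma$ and take $K=\Theta(\log^tN)$. The reduction runs in quasi-polynomial time. For large $N$ we have $\log n=O(K\log K\log N)\le K^{1+2/t}$, and hence $(\log n)^{1-\gamma}<K/24$.

For the third, take $K=\Delta$ and raise all zero delays to $1$. A path has at most $3K+1$ edges, so the makespan in Lemma 9 becomes at most $7K$. Lemma 10 remains valid. ∎

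## 6 Future Work

**Unrestricted instances.** In terms of $n$ alone, a gap remains between $n^{1/(\log\log n)^{O(1)}}$ and $O(\sqrt n\log n)$. We do not know whether the exponent $1/2$ is optimal here.

**Delays in $\{0,c\}$.** The best factor lies between $(\log n)^{1-\gamma}$ and $O(\log^2n)$. Our algorithm loses one logarithm in Lemma 4 and another in the number of calls to it.

**Identical machines.** Corollary 1 shows that unit jobs are hard to approximate, but our tight bounds in $\rho$ use jobs that take no time on the server. When $p_s=p_c$, the limited capacity of the server may allow an exponent below $1/2$.

## References

[1] M. Maack, F. Meyer auf der Heide, S. Pukrop. Server cloud scheduling. WAOA 2021; full version arXiv:2108.02109.

[2] M. Ait Aba, A. Munier Kordon, G. Pallez. Scheduling on two unbounded resources with communication costs. Euro-Par 2019.

[3] Y.-H. Kao, B. Krishnamachari, M.-R. Ra, F. Bai. Hermes: Latency optimal task assignment for resource-constrained mobile computing. INFOCOM 2015.

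[4] S. Sundar, B. Liang. Offloading dependent tasks with communication delay and deadline constraint. INFOCOM 2018.

[5] S. Davies, J. Kulkarni, T. Rothvoss, J. Tarnawski, Y. Zhang. Scheduling with communication delays via LP hierarchies and clustering. FOCS 2020.

[6] B. Maiti, R. Rajaraman, D. Stalfa, Z. Svitkina, A. Vijayaraghavan. Scheduling precedence-constrained jobs on related machines with communication delay. FOCS 2020.

[7] R. Rajaraman, D. Stalfa, S. Yang. Scheduling under non-uniform job and machine delays. arXiv:2207.13121.

[8] S. Davies, J. Kulkarni, T. Rothvoss, S. Sandeep, J. Tarnawski, Y. Zhang. On the hardness of scheduling with non-uniform communication delays. SODA 2022; arXiv:2105.00111.

[9] R. L. Graham. Bounds for certain multiprocessing anomalies. Bell System Technical Journal 45, 1966.

[10] S. Kedad-Sidhoum, F. Monna, D. Trystram. Scheduling tasks with precedence constraints on hybrid multi-core machines. IPDPS Workshops 2015.

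[11] L. G. Valiant, V. V. Vazirani. NP is as easy as detecting unique solutions. Theoretical Computer Science 47, 1986.

[12] R. Lepère, C. Rapine. An asymptotic $O(\ln\rho/\ln\ln\rho)$-approximation algorithm for the scheduling problem with duplication on large communication delay graphs. STACS 2002.

[13] J. T. Fineman. Nearly work-efficient parallel algorithm for digraph reachability. STOC 2018.

[14] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. STOC 2008.

[15] I. Dinur, S. Safra. On the hardness of approximating label-cover. Information Processing Letters 89, 2004.

[16] U. Feige. A threshold of $\ln n$ for approximating set cover. Journal of the ACM 45, 1998.

[17] E. Halperin, R. Krauthgamer. Polylogarithmic inapproximability. STOC 2003.

[18] I. Dinur, P. Harsha, G. Kindler. Polynomially low error PCPs with polyloglog $n$ queries via modular composition. STOC 2015; arXiv:1505.06362.

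[19] J. L. Carter, M. N. Wegman. Universal classes of hash functions. Journal of Computer and System Sciences 18, 1979.

[20] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. Journal of the ACM 45, 1998.

[21] R. Raz. A parallel repetition theorem. SIAM Journal on Computing 27, 1998.
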